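# Optimal additive privacy noise for corrected losses of finite order in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data released once with additive noise can serve many M-estimation tasks if a fixed differential operator removes the noise bias from every smooth loss. The zero-inflated Laplace (ZIL) mechanism of Lu, Chen and Qiu rests on corrections of order two, and has a privacy guarantee valid in every dimension $d$. We determine what any fixed order $m$ can achieve as $d\to\infty$, for additive noise, constant-coefficient corrections and auxiliary noise of bounded variance per attribute. No symmetry is assumed. We prove that every such mechanism with a finite noise level is dominated by a member of an explicit class of Gaussian scale mixtures. For $m=2,3$ these are the ZIL laws, and attribute-level $(\varepsilon,\delta)$-privacy on the unit cube requires variance asymptotic to $1/(2\varepsilon\delta)$ as $\delta\to0$. For fixed $\varepsilon$, the least variance at order $2k$ is
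$$(1+o(1))\,\frac{2k}{\varepsilon^2}\sinh\frac{\log(1/\delta)}{k}$$
as $k\to\infty$ and $\delta\to0$ at arbitrary relative rates. Sums of i.i.d. Laplace vectors miss this value by a factor of up to two. It is attained by a mixture built from Chebyshev polynomials, and by a zero-inflated variant whose corrected loss uses $k+1$ evaluations and no derivatives. A weaker bound holds in every finite dimension and shows that pure privacy requires $m\ge d$.

*Keywords:* Differential privacy, corrected loss, Gaussian scale mixture, exchangeability, Chebyshev polynomial.

## 1. Introduction

A data provider who does not know which models will be fitted can perturb each record once and publish the result. Later analyses then cost no further privacy. The analyst, however, needs a corrected loss, that is, a function of the noisy record whose expectation is the loss at the original record. The noise law determines both the privacy guarantee and the form of this correction.

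Three kinds of noise illustrate the choice. Gaussian noise is corrected by an integral or an infinite series of derivatives (Stefanski, 1989; Dufraiche et al., 2026). Independent Laplace noise gives pure privacy. Its correction has order two for one attribute (Hong and Tamer, 2003; Calmon et al., 2025), but order $2d$ for $d$ attributes. Lu, Chen and Qiu (2025), abbreviated LCQ, use symmetric multivariate Laplace (SL) noise, whose correction has order two in every dimension. By combining two second-order identities they obtain the ZIL mechanism and a derivative-free doubly random corrected loss (DRCL). They also find the limit of the ZIL trade-off function as $d\to\infty$.

This limiting guarantee is expensive when $\delta$ is small. For attributes in $[0,1]$, $\varepsilon=1$ and $\delta=10^{-6}$, it requires a noise variance of about $5\times10^5$ per attribute, whereas independent Laplace noise requires variance $2$. One may ask whether another noise law avoids this cost, and how much a higher order can save.

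We answer both questions for additive noise and constant-coefficient corrections of a fixed order $m$, as $d\to\infty$. As in LCQ, the analyst may add auxiliary noise. We require it to be correctable at the same order and to have bounded variance per attribute.

The first result identifies all trade-off functions attainable at a given finite noise level. The noise may be asymmetric and arbitrarily dependent across attributes, yet it cannot do better than a Gaussian scale mixture whose mixing law has a rational Laplace transform of degree at most $m/2$. At order two the optimal laws are the ZIL laws. Thus the trade-off functions of LCQ cannot be improved at that order.

The second result gives the least noise variance at high orders, with its exact leading constant for fixed $\varepsilon$ and $\delta\to0$. Coming within a constant factor of the Gaussian mechanism requires order proportional to $\log(1/\delta)$, and this order suffices. The natural extension of SL noise, a gamma mixture, is suboptimal. We construct an asymptotically optimal mixture, together with a zero-inflated version that extends the DRCL. The criterion throughout is noise variance. We do not claim that these mechanisms minimize the variance of every M-estimator.

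Section 2 reviews the privacy notions. Section 3 gives the characterization, and Section 4 the minimum variance. Section 5 develops the derivative-free correction and discusses related work. Section 6 treats finite dimensions, and Section 7 concludes. The proofs are in the supplementary material (SM) that follows the main text.

## 2. Background on Differential Privacy

Records $X_i$ lie in $[0,1]^d$. The provider releases $X_i+Z_i$, where the $Z_i$ are independent copies of a vector $Z$, independent of the data. Write $v(Z)=d^{-1}\operatorname{tr}\operatorname{Cov}(Z)$ for the variance per attribute, $\varphi_Z$ for the characteristic function, $|\cdot|$ for the Euclidean norm and $e_j$ for the coordinate vectors.

The trade-off function $T(P,Q)(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. It is continuous, convex and non-increasing, and post-processing can only increase it (Dong, Roth and Su, 2022). We identify random vectors with their laws inside $T$. For additive noise, the attribute differential privacy (ADP) of LCQ takes the following form.

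**Definition 2.1.** Let $f$ be a trade-off function. The noise $Z$ is *$f$-ADP* if $T(Z,Z+u)\ge f$ for all $u=ae_j$ with $|a|\le1$ and $j\le d$. It is *$(\varepsilon,\delta)$-ADP* if
$$\mathbb P(Z\in A)\le e^\varepsilon\,\mathbb P(Z+u\in A)+\delta$$
for these $u$ and all Borel sets $A$.

The second condition is equivalent to the first with $f=f_{\varepsilon,\delta}$, where $f_{\varepsilon,\delta}(\alpha)=\max\{0,\,1-\delta-e^\varepsilon\alpha,\,e^{-\varepsilon}(1-\delta-\alpha)\}$.

Let $G_1,G_2,\ldots$ be independent standard normal variables, independent of everything else, and put $G=(G_1,\ldots,G_d)$. For a random variable $W\ge0$ define
$$\mathcal L_W(s)=\mathbb Ee^{-sW},\qquad \beta_W=T\big((\sqrt W G_1,W),\,(1+\sqrt W G_1,W)\big).$$
LCQ introduced this testing problem for exponential $W$. Fix $\varepsilon>0$. By Balle and Wang (2018), the least $\delta$ for which $N(0,w)$ noise hides a unit shift is
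$$D(w)=\Phi\Big(\frac1{2\sqrt w}-\varepsilon\sqrt w\Big)-e^\varepsilon\Phi\Big(-\frac1{2\sqrt w}-\varepsilon\sqrt w\Big),\qquad D(0)=1 .$$

**Lemma 2.1.**

(i) For every $d$ and $|u|\le1$, $T(\sqrt WG,\sqrt WG+u)\ge\beta_W$.

(ii) Let $M$ be a real random variable, possibly dependent on $W$, and let $\xi^{(n)}=(M+\sqrt WG_j)_{j\le n}$. If $T(\xi^{(n)},\xi^{(n)}+e_1)\ge f$ for every $n$, then $f\le\beta_W$.

(iii) $\beta_W\ge f_{\varepsilon,\delta}$ if and only if $\mathbb ED(W)\le\delta$.

(iv) For $s>\varepsilon^2/2$, the constant $c_s=\inf_{w\ge0}e^{sw}D(w)$ lies in $(0,1]$, and
$$c_s\,\mathcal L_W(s)\le \mathbb ED(W)\le e^{\varepsilon/2}\mathcal L_W(\varepsilon^2/2).\tag{2.1}$$

If records lie instead in a Euclidean ball of diameter one, individual-level privacy requires the inequalities of Definition 2.1 for all $|u|\le1$. Our lower bounds use only coordinate shifts, and our constructions protect all these shifts by part (i). The characterization and the variance bounds below therefore hold in that setting too.

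## 3. Finite-Order Mechanisms and Their Privacy Guarantee

### 3.1. Corrections of Finite Order

Throughout, $m\ge2$ and $k=\lfloor m/2\rfloor$.

**Definition 3.1.** A random vector $Y$ in $\mathbb R^d$ is *$m$-correctable* if some real polynomial $P$ of degree at most $m$ satisfies
$$\mathbb E\{P(\partial)\ell\}(x+Y)=\ell(x)\qquad\text{for all }x\in\mathbb R^d,\ \ell\in C_c^\infty(\mathbb R^d).\tag{3.1}$$

By Fourier inversion, (3.1) is equivalent to
$$P(it)\varphi_Y(t)=1\qquad\text{for all }t\in\mathbb R^d.\tag{3.2}$$
In particular, $Y$ has moments of all orders. By truncation and mollification, (3.1) extends to every $\ell\in C^m$ whose derivatives up to order $m$ grow at most polynomially.

**Definition 3.2.** A *scheme of order $m$* is a pair $(Z,S)$ of independent vectors such that both $S$ and $Z+S$ are $m$-correctable. A *family of order $m$* consists of schemes $(Z^{(d)},S^{(d)})$ in infinitely many dimensions $d$, with $\sup_d v(S^{(d)})<\infty$. Its *noise level* is $\liminf_d v(Z^{(d)})$. The family is $f$-ADP if every $Z^{(d)}$ is.

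The provider adds $Z$, and the analyst may add the auxiliary noise $S$. The choice $S=0$ gives an ordinary differential correction. The variance of $S$ is not charged to the noise level, which strengthens the lower bounds.

Definition 3.2 abstracts the construction of LCQ. The law $\mathrm{SL}(\lambda^2I_d)$ has characteristic function $(1+\lambda^2|t|^2/2)^{-1}$. The law $\mathrm{ZIL}(\delta_0,\lambda^2I_d)$ replaces an SL vector by zero with probability $\delta_0$. If $Z$ has this law and $S\sim\mathrm{SL}(\delta_0\lambda^2I_d)$, then $Z+S\sim\mathrm{SL}(\lambda^2I_d)$. This is a family of order two with noise level $(1-\delta_0)\lambda^2$.

### 3.2. Attainable Trade-off Functions

Let $\mathcal P_k$ be the set of real polynomials $q$ of degree at most $k$ such that $1/q$ is the Laplace transform of a non-negative random variable. Let
$$\mathcal W_k=\{W\ge0:\ \mathcal L_W=q_0/q_1\text{ for some }q_0,q_1\in\mathcal P_k\}.$$

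**Theorem 3.1.** Let $f$ be a trade-off function and $\sigma^2<\infty$. An $f$-ADP family of order $m$ with noise level at most $\sigma^2$ exists if and only if
$$f\le\beta_W\quad\text{for some }W\in\mathcal W_k\text{ with }\mathbb EW\le\sigma^2 .$$
In that case one can take $Z^{(d)}=\sqrt WG$ for every $d$, with $S^{(d)}=0$ if $q_0=1$.

The theorem shows that odd orders add nothing, and that asymmetry and unequal treatment of the attributes do not help. The proof extracts an exchangeable sequence from the coordinates of the noise. The degree bound forces its conditional cumulants beyond order $m$ to vanish, and only normal laws have that property.

Let $V_m(\varepsilon,\delta)$ be the infimum of the noise levels of $(\varepsilon,\delta)$-ADP families of order $m$. When $W$ is zero with probability $\delta_0$ and otherwise exponential with mean $\lambda^2$, $\beta_W$ is the function $\beta_{1/\lambda,\delta_0}$ of LCQ.

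**Corollary 3.1.** Let $m\in\{2,3\}$.

(i) If an $f$-ADP family of order $m$ has noise level $\sigma^2<\infty$, there are $\lambda>0$ and $\delta_0\in[0,1]$ with $f\le\beta_{1/\lambda,\delta_0}$ and $(1-\delta_0)\lambda^2\le\sigma^2$.

(ii) For $0<\delta\le1-e^{-1}$,
$$V_m(\varepsilon,\delta)=\frac1{2a_\delta(\varepsilon+a_\delta)},\qquad a_\delta=-\log(1-\delta).$$

The cost of about $1/(2\varepsilon\delta)$ is therefore shared by all second-order families.

## 4. Minimum Noise for a Given Order

By Theorem 3.1 and (2.1), we need to know how small $\mathcal L_W(s)$ can be over $W\in\mathcal W_k$ with a given mean. Jensen's inequality gives $\mathcal L_W(s)\ge e^{-s\mathbb EW}$. The degree constraint gives more.

**Proposition 4.1.** For $W\in\mathcal W_k$, the function $s\mapsto s^{-1}\sinh\{-k^{-1}\log\mathcal L_W(s)\}$ is non-increasing on $(0,\infty)$. Consequently,
$$\mathcal L_W(s)\ge\exp\{-k\operatorname{arcsinh}(s\,\mathbb EW/k)\},\qquad s\ge0.\tag{4.1}$$

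### 4.1. The Chebyshev Mixture

We now construct a law that nearly attains (4.1) for all $s$ at once. For $k\ge12$, let $\nu$ be the largest even integer not exceeding $k-2$, and put
$$\eta=(4\log\nu/\nu)^{1/3},\qquad b=\eta/4,\qquad a=\eta+b .$$
Define
$$A(s)=\sqrt{1+s^2}\,\sinh(\nu\operatorname{arcsinh}s),\qquad h(t)=\frac1{2\nu}\sum_{r=0}^{2\nu-1}(-1)^r\cos\Big(t\sin\frac{\pi r}{\nu}\Big).$$
Since $\nu$ is even, $A$ is a polynomial of degree $\nu+1$. Up to a constant, $A(s)/(1+s^2)$ is a Chebyshev polynomial of the second kind evaluated at $is$. The SM shows that
$$t\longmapsto bA(a)\,e^{-bt}\int_0^te^{-\eta u}h(u)\,du,\qquad t>0,\tag{4.2}$$
is a probability density.

Draw a variable from (4.2). If $k$ is odd, add an independent exponential variable with mean two. Rescale the result to have mean one and call it $U_k$. For $k\le11$, let $U_k$ be gamma with shape $k$ and mean one.

**Proposition 4.2.** For every $k\ge1$, $1/\mathcal L_{U_k}\in\mathcal P_k$, and
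$$\mathcal L_{U_k}(s)\le\exp\{-k\operatorname{arcsinh}(\gamma_ks/k)\},\qquad s\ge0,$$
where $0<\gamma_k\le1$ and $1-\gamma_k=O\{(\log k/k)^{1/3}\}$ as $k\to\infty$.

### 4.2. The Sharp Variance

Put
$$V_k^*(\varepsilon,\delta)=\frac{2k}{\varepsilon^2}\sinh\frac{\log(1/\delta)}k=\frac{k}{\varepsilon^2}\big(\delta^{-1/k}-\delta^{1/k}\big).$$

**Theorem 4.1.** Let $\varepsilon>0$, $0<\delta<1$ and $s>\varepsilon^2/2$. For every $m\ge2$,
$$\frac ks\sinh\frac{\log(c_s/\delta)}k\ \le\ V_m(\varepsilon,\delta)\ \le\ \bar\sigma^2:=\frac{2k}{\gamma_k\varepsilon^2}\sinh\frac{\log(1/\delta)+\varepsilon/2}k .\tag{4.3}$$
The noise $Z=\bar\sigma\sqrt{U_k}\,G$ is $m$-correctable and $(\varepsilon,\delta)$-ADP in every dimension. For fixed $\varepsilon$,
$$V_m(\varepsilon,\delta)/V_k^*(\varepsilon,\delta)\to1\qquad\text{and}\qquad\bar\sigma^2/V_k^*(\varepsilon,\delta)\to1$$
whenever $m\to\infty$ and $\delta\to0$, with no restriction on their relative rates.

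The corrected loss for this noise is $q(-\Delta/2)\ell$, where $q=1/\mathcal L_{\bar\sigma^2U_k}$ and $\Delta$ is the Laplacian in the data argument. For a loss of the form $\rho(\theta^\top x)$, it is a linear combination of the $k+1$ terms $|\theta|^{2j}\rho^{(2j)}(\theta^\top x)$, $0\le j\le k$.

By (2.1), the Gaussian mechanism needs variance asymptotic to $2\varepsilon^{-2}\log(1/\delta)$. The ratio of $V_k^*$ to this value is $\sinh(x)/x$, where $x=k^{-1}\log(1/\delta)$. Hence, as $\delta\to0$, $V_m$ stays within a constant factor of the Gaussian variance exactly when $m/\log(1/\delta)$ stays away from zero. The factor tends to one exactly when $m/\log(1/\delta)\to\infty$.

The obvious way to raise the order is to add $k$ i.i.d. SL vectors. Then $W$ is gamma, with $\mathcal L_W(s)=(1+\sigma^2s/k)^{-k}$. By (2.1), variance $2k\varepsilon^{-2}\{(e^{\varepsilon/2}/\delta)^{1/k}-1\}$ suffices. For $\varepsilon=1$ and $\delta=10^{-6}$, this already gives
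$$V_2\approx5\times10^5,\qquad V_6\le703,\qquad V_{10}\le166,\qquad V_{20}\le64 .$$
Nevertheless, the gamma mixture is not optimal.

**Corollary 4.1.** In the limit of Theorem 4.1, the least variance at which the sum of $k$ i.i.d. isotropic SL vectors is $(\varepsilon,\delta)$-ADP in every dimension equals
$$(1+o(1))\,\frac{2}{1+\delta^{1/k}}\,V_k^*(\varepsilon,\delta).$$

The improvement comes from complex poles, and is visible at order six. After rescaling to mean one, the density $\frac43e^{-t}(1-\cos\sqrt3\,t)$ has reciprocal Laplace transform $1+s+s^2/3+2s^3/27$. The gamma law of shape three has the smaller one $1+s+s^2/3+s^3/27$.

An analyst might try to avoid the cost of the noise by giving more weight to records with small $W$. For the mixtures of Theorem 3.1, this gains nothing to first order in a location problem.

**Proposition 4.3.** Let $W\in\mathcal W_k$ satisfy $\beta_W\ge f_{\varepsilon,\delta}$. Suppose the first attribute of $X$ follows a fixed location family with parameter $\theta$ and finite Fisher information. Suppose the other attributes are independent of it and have a law free of $\theta$. In the limit of Theorem 4.1, the Fisher information for $\theta$ in $X+\sqrt WG$ is at most $(1+o(1))/V_k^*(\varepsilon,\delta)$, uniformly in $W$ and $d$.

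## 5. Multiply Random Corrected Loss

### 5.1. A Derivative-Free Correction

An attraction of the DRCL is that it applies to non-smooth losses. This property can be kept at the optimal noise level.

Take $q\in\mathcal P_k$, a variable $W$ with $\mathcal L_W=1/q$, and $\tau>0$. Define weights by
$$q\{(1-z)/\tau\}=\sum_{j=0}^ka_jz^j .$$
Each record is treated as follows.

1. The provider draws $W$, and then $N\sim\mathrm{Poisson}(W/\tau)$. It releases $\tilde X=X+Z$, where $Z$ is the sum of $N$ independent $\mathrm{SL}(\tau I_d)$ vectors.
2. The analyst draws independent $S_1,\ldots,S_k\sim\mathrm{SL}(\tau I_d)$ and uses
$$\ell^{\rm MR}(\theta)=\sum_{j=0}^ka_j\,\ell(\tilde X+S_1+\cdots+S_j,\theta).\tag{5.1}$$

**Theorem 5.1.**

(i) For every Borel loss for which the terms of (5.1) are integrable, $\mathbb E\{\ell^{\rm MR}(\theta)\mid X\}=\ell(X,\theta)$.

(ii) The pairs $(Z,S_1+\cdots+S_k)$ form a family of order $2k$ with noise level $\mathbb EW$.

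(iii) If $W=(1+\tau\varepsilon^2/2)\,\bar\sigma^2U_k$, then $Z$ is $(\varepsilon,\delta)$-ADP in every dimension. Its noise level is $(1+o(1))V_{2k}(\varepsilon,\delta)$ as $k\to\infty$, $\delta\to0$ and $\tau\to0$ with $\varepsilon$ fixed.

For $k=1$, $q(s)=1+(1-\delta_0)\lambda^2s$ and $\tau=\delta_0\lambda^2$, the noise is ZIL and the weights are $\delta_0^{-1}$ and $1-\delta_0^{-1}$. Thus (5.1) contains the DRCL.

The weights remain large. Indeed $a_0=1/\mathbb P(Z=0)$, and privacy forces $\mathbb P(Z=0)\le\delta$. Theorem 5.1 reduces the distortion of the release while preserving unbiasedness. It does not assert a smaller variance for (5.1).

### 5.2. Connection to the Literature

Earlier work on debiasing mainly fixes the noise and derives its correction. Besides the papers cited in Section 1, Hillebrand et al. (2026) treat discrete Laplace noise and show that a deterministic black-box correction needs $3^d$ evaluations. Formula (5.1) is an exact form of simulation-extrapolation (Cook and Stefanski, 1994). We know of no earlier privacy lower bound that ranges over all noise laws with a given correction order.

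Dong, Su and Zhang (2021) prove a central limit theorem for additive mechanisms. Wei, Bienstock and Polychroniadou (2026) show that, under Euclidean sensitivity and for small $\delta$, Gaussian noise is asymptotically optimal in high dimensions. Those results place no constraint on the correction and do not yield a cost polynomial in $1/\delta$. Moreover, dimension alone does not force Gaussian behavior under ADP, as independent Laplace noise shows. In Theorem 3.1 it is forced by the bounded order.

Schoenberg (1938) characterized Gaussian scale mixtures under rotational invariance, which is not assumed here. Our use of Ramsey's theorem follows the spreading-model method of Brunel and Sucheston (1974). Non-negative functions with rational transforms were studied by Lukacs and Szász (1951) and Zemanian (1959). Aldous and Shepp (1987) showed that the gamma law is the least variable phase-type law of a given order. The class $\mathcal W_k$ and our objective are different, and Corollary 4.1 shows that so is the optimizer.

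## 6. A Lower Bound in Finite Dimensions

The proof of Theorem 3.1 gives no rate in $d$. The next bound is less precise, but holds in each dimension. It concerns the total noise $Z+S$.

**Theorem 6.1.** There is an absolute constant $C$ with the following property. Let $(Z,S)$ be a scheme of order $m$ in dimension $d$, and let $\sigma^2=v(Z+S)$. If $Z$ is $(\varepsilon,\delta)$-ADP, then
$$2\delta+3^{-\lfloor de^{-\varepsilon}/8\rfloor}\ \ge\ \{C(1+me^{\varepsilon/2}\sigma)\}^{-m}.\tag{6.1}$$
If $\delta=0$, then $m\ge d$, whatever the variance.

Fix $m$ and $\varepsilon$. Once $d\ge8e^\varepsilon\{1+\log(1/\delta)\}$, (6.1) gives $\sigma^2\ge c\,\delta^{-2/m}$ for small $\delta$, with $c=c(m,\varepsilon)>0$. For even $m$, the exponent in Theorem 4.1 is therefore already in force at logarithmic dimension. The last assertion shows that the order $2d$ of independent Laplace noise is within a factor of two of the minimum for pure privacy.

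## 7. Discussion

Within the families of Definition 3.2, the ZIL laws are optimal at order two. At a fixed order $2k$, the least variance grows like $\delta^{-1/k}$ in place of $\delta^{-1}$. The hyperbolic sine formula describes the whole transition from this power law to the Gaussian value.

Non-additive mechanisms and corrections with variable coefficients are outside our results. We also do not know the smallest dimension at which the sharp constant of Theorem 4.1 takes effect. Finally, (4.2) is designed for large $k$, and our bound on $1-\gamma_k$ decays slowly. For small $k$, direct optimization over $\mathcal W_k$ should give better numerical values.

## Supplementary Material

### A. Proof of Lemma 2.1

(i) Apply the randomized map $(y,w)\mapsto yu+\sqrt w\,(I_d-uu^\top)^{1/2}G'$, with a fresh standard normal vector $G'$. It sends the pair defining $\beta_W$ to the laws of $\sqrt WG$ and $\sqrt WG+u$.

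(ii) The inequality $T(P,Q)\ge f$ is preserved under weak convergence of both laws on a Euclidean space. Indeed, $1-\mathbb E_Q\phi\ge f(\mathbb E_P\phi)$ passes to the limit for continuous tests $\phi$, and these are dense in $L^1(P+Q)$ among all tests.

Map $x\in\mathbb R^n$ to $(x_1-\bar x,\hat w)$, where $\bar x$ and $\hat w$ are the empirical mean and variance of $x_2,\ldots,x_n$. The images of $\xi^{(n)}$ and $\xi^{(n)}+e_1$ converge almost surely to $(\sqrt WG_1,W)$ and $(1+\sqrt WG_1,W)$. Post-processing and weak closure give the claim.

(iii) Let $P,Q$ be the laws defining $\beta_W$. They have the same $W$-marginal, so conditioning gives $\sup_A\{P(A)-e^\varepsilon Q(A)\}=\mathbb ED(W)$. The map $y\mapsto1-y$ exchanges $P$ and $Q$, so the reverse supremum is the same.

(iv) Differentiation gives
$$-D'(w)=g_\varepsilon(w):=(8\pi w^3)^{-1/2}\exp\Big\{\frac\varepsilon2-\frac{\varepsilon^2w}2-\frac1{8w}\Big\}.\tag{A.1}$$
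Since $D(0+)=1$ and $D(\infty)=0$, $g_\varepsilon$ is a probability density. This also holds for $\varepsilon=0$. From $g_\varepsilon(u)=e^{\varepsilon/2-\varepsilon^2u/2}g_0(u)$ we get $D(w)\le e^{\varepsilon/2-\varepsilon^2w/2}$.

For $w\ge1$, $D(w)\ge\int_w^{w+1}g_\varepsilon\ge c(w+1)^{-3/2}e^{-\varepsilon^2w/2}$ with $c=c(\varepsilon)>0$. As $D$ is positive and continuous with $D(0)=1$, we have $0<c_s\le1$. Taking expectations proves (2.1). ∎

### B. Proofs for Section 3

We use four classical results.

- **Ramsey (1930).** Given $m$, $N$ and a finite number of colors, color the subsets of size at most $m$ of a sufficiently large finite set. Then there is an $N$-element subset on which the color depends only on the size.
- **Ryll-Nardzewski** (Kallenberg, 2005, Theorem 1.1). If all increasing subsequences of an infinite real random sequence have the same law, the sequence is conditionally i.i.d. given a random probability measure.
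- **Marcinkiewicz (1939).** If a characteristic function is the exponential of a polynomial, that polynomial has degree at most two.
- **Power sums.** In $n$ variables, the power sums $p_r=\sum_jx_j^r$, $1\le r\le n$, are algebraically independent and generate the real symmetric polynomials.

**Lemma B.1.** Let $Y$ be $m$-correctable, with polynomial $P$ and covariance $\Sigma$. Every subvector is $m$-correctable, with the polynomial obtained by setting the other variables to zero. Moreover, $P(0)=1$, $|P(it)|\ge1$ for all real $t$, and
$$|P(it)|\le\sqrt2\qquad\text{if }t^\top\Sigma t\le1/2.\tag{B.1}$$
If all coordinate variances are at most $B$, the coefficients of $P$ are bounded by a constant depending only on $m$ and $B$.

*Proof.* The first assertions follow from (3.2). For an independent copy $Y'$,
$$|\varphi_Y(t)|^2=\mathbb E\cos\{t^\top(Y-Y')\}\ge1-t^\top\Sigma t,$$
which gives (B.1). A monomial of $P$ involves at most $m$ variables. Restricted to those variables, $P(it)$ is bounded by $\sqrt2$ on a cube whose size depends only on $m$ and $B$. Equivalence of norms on a finite-dimensional space then bounds its coefficients. ∎

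**Proof of Theorem 3.1.** For sufficiency, let $\mathcal L_W=q_0/q_1$, and take an independent $W_0$ with $\mathcal L_{W_0}=1/q_0$. Put $Z=\sqrt WG$ and $S=\sqrt{W_0}\,G'$. The characteristic functions of $S$ and $Z+S$ are $1/q_0(|t|^2/2)$ and $1/q_1(|t|^2/2)$, so both vectors are $2k$-correctable. Also $v(S)=q_0'(0)<\infty$ and $v(Z)=\mathbb EW$. Privacy follows from Lemma 2.1(i).

We prove necessity in four steps.

*Step 1: selecting coordinates.* Pass to a subsequence along which $v(Z^{(d)})$ converges to the noise level. The empirical laws of the pairs
$$(\operatorname{Var}Z_j^{(d)},\operatorname{Var}S_j^{(d)}),\qquad j\le d,$$
have bounded means and are therefore tight. Along a further subsequence they converge weakly. The first coordinate of the limit law has mean at most $\sigma^2$, so the support contains a point $(z_0,s_0)$ with $z_0\le\sigma^2$.

For each $N$, the number of coordinates whose variance pair is within $1/N$ of $(z_0,s_0)$ tends to infinity with $d$. Restrict to these coordinates. By Lemma B.1, the polynomials $P_0$ of $S$ and $P_1$ of $Z+S$ now have coefficients bounded independently of $N$ and $d$.

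*Step 2: exchangeable limits.* For $r\le m$, color a set $j_1<\cdots<j_r$ by the coefficients, in $P_0$ and $P_1$, of all monomials
$$x_{j_1}^{a_1}\cdots x_{j_r}^{a_r},\qquad a_1,\ldots,a_r\ge1,\quad a_1+\cdots+a_r\le m,$$
rounded to multiples of $1/N$. The number of colors does not depend on $d$. For each $N\ge m$, Ramsey's theorem provides a dimension and $N$ coordinates on which the color depends only on $r$. Relabel these coordinates $1,\ldots,N$ in increasing order. Pass to a subsequence of $N$ along which the finitely many entries of the colors converge.

For fixed $n$, the two polynomials of the first $n$ coordinates converge to polynomials $P_{0,n}$ and $P_{1,n}$. In each limit, the coefficient of a monomial depends only on the string $(a_1,\ldots,a_r)$, and the modulus on $i\mathbb R^n$ is at least one. The characteristic functions of the first $n$ coordinates of $S$, $Z+S$ and $Z$ therefore converge to the continuous functions
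$$\frac1{P_{0,n}(it)},\qquad\frac1{P_{1,n}(it)},\qquad\frac{P_{0,n}(it)}{P_{1,n}(it)}.\tag{B.2}$$

By Lévy's continuity theorem and Kolmogorov's extension theorem, these define three infinite random sequences. Call the third one $\xi$. The form of the coefficients shows that each sequence has the same law as all its increasing subsequences. Hence each is conditionally i.i.d. All moments are finite because the functions (B.2) are smooth. By lower semicontinuity of the variance, $\operatorname{Var}\xi_1\le z_0$.

*Step 3: conditional normality.* Exchangeability makes $P_{0,n}$ and $P_{1,n}$ symmetric. They are also compatible under setting the last variable to zero. Hence there are polynomials $R_0,R_1$, not depending on $n$, such that
$$P_{i,n}=R_i(p_1,\ldots,p_m),\qquad i=0,1.$$
If $p_r$ is given weight $r$, each $R_i$ has weighted degree at most $m$ and constant term one.

Take any of the three sequences, and let $\kappa_r$ be the cumulants of its directing measure. Each $\kappa_r$ is a polynomial in conditional moments, so it has moments of all orders by Jensen's inequality. Define a formal series in indeterminates $p_1,p_2,\ldots$ by
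$$\mathcal M=\mathbb E\exp\Big(\sum_{r\ge1}\frac{\kappa_rp_r}{r!}\Big),$$
with the expectation taken coefficient by coefficient.

By conditional independence, substituting $p_r=\sum_{j\le n}x_j^r$ gives the formal moment series of the first $n$ terms. These substitutions determine $\mathcal M$, because its part of weight at most $n$ involves only the algebraically independent $p_1,\ldots,p_n$. By (B.2), the series $\mathcal M$ of the three sequences are
$$1/R_0,\qquad 1/R_1,\qquad R_0/R_1.\tag{B.3}$$

None of these involves $p_r$ for $r>m$. The coefficient of $p_r^2$ in $\mathcal M$ is $\mathbb E\kappa_r^2/\{2(r!)^2\}$. Thus, almost surely, $\kappa_r=0$ for all $r>m$. The moment series of the directing measure is then the exponential of a polynomial. It converges everywhere, so the characteristic function has the same form. By Marcinkiewicz's theorem, the directing measure is $N(\kappa_1,\kappa_2)$, possibly degenerate.

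*Step 4: the mixing law.* Let $W_0$, $W_1$ and $W$ be the variables $\kappa_2$ of the three sequences. In (B.3), set $p_2=-2s$ and all other $p_r=0$. Put $q_i(s)=R_i(0,-2s,0,\ldots,0)$, a polynomial of degree at most $k$. We obtain the formal identities
$$\sum_{j\ge0}\frac{(-s)^j\,\mathbb EW_i^j}{j!}=\frac1{q_i(s)},\qquad\sum_{j\ge0}\frac{(-s)^j\,\mathbb EW^j}{j!}=\frac{q_0(s)}{q_1(s)}.$$
The right sides are analytic at zero, so the series converge there and equal the Laplace transforms. By analytic continuation, $q_i\mathcal L_{W_i}=1$ and $q_1\mathcal L_W=q_0$ for all $s\ge0$. Hence $W\in\mathcal W_k$, and $\mathbb EW\le\operatorname{Var}\xi_1\le\sigma^2$.

Subvectors of $f$-ADP noise are $f$-ADP, and so are their weak limits, as shown in Section A. Thus $(\xi_1,\ldots,\xi_n)$ is $f$-ADP for every $n$. Lemma 2.1(ii) gives $f\le\beta_W$. ∎

**Proof of Corollary 3.1.** A member of $\mathcal W_1$ has Laplace transform $(1+as)/(1+bs)$ with $0\le a\le b$. It is therefore zero with some probability $\delta_0\in[0,1]$, and otherwise exponential with some mean $\lambda^2>0$. Part (i) follows from Theorem 3.1.

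For (ii), put $\varepsilon'=(\varepsilon^2+2/\lambda^2)^{1/2}$ and $y=(\varepsilon'-\varepsilon)/2$, so that $\lambda^2=1/\{2y(\varepsilon+y)\}$. By (A.1), $e^{-w/\lambda^2}g_\varepsilon(w)=e^{-y}g_{\varepsilon'}(w)$. Hence
$$\mathbb ED(W)=\int_0^\infty\mathbb P(W<w)\,g_\varepsilon(w)\,dw=1-(1-\delta_0)e^{-y}.$$
Privacy is thus equivalent to $1-\delta_0\ge e^{y-a_\delta}$. This forces $y\le a_\delta\le1$ and
$$\mathbb EW\ge\frac{e^{y-a_\delta}}{2y(\varepsilon+y)}.$$
The right side decreases on $(0,1]$. Its minimum, at $y=a_\delta$, is attained with $\delta_0=0$. ∎

### C. Proofs for Section 4

**Proof of Proposition 4.1.** Let $\mathbb H=\{\operatorname{Re}s>0\}$. A polynomial in $\mathcal P_k$ has no zero in $\mathbb H$, since its product with a Laplace transform equals one there. Write
$$\frac1{\mathcal L_W(s)}=\frac{q_1(s)}{q_0(s)}=\prod_{j=1}^k\frac{1+a_js}{1+b_js},$$
with complex $a_j,b_j$, some of which may be zero.

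No factor has a zero or a pole in $\mathbb H$. Each non-constant factor therefore maps $\mathbb H$ onto a disc or half-plane that omits the origin. By convexity, a continuous argument of that factor ranges over an interval of length at most $\pi$.

Let $\psi$ be the holomorphic logarithm of $1/\mathcal L_W$ on $\mathbb H$ that is real on $(0,\infty)$. Its imaginary part ranges over an interval of length at most $k\pi$. Since $\psi(\bar s)=\overline{\psi(s)}$, it follows that $|\operatorname{Im}\psi|\le k\pi/2$. Also $\operatorname{Re}\psi\ge0$, because $|\mathcal L_W|\le1$. Thus
$$F=\operatorname{Re}\sinh(\psi/k)=\sinh(\operatorname{Re}\psi/k)\cos(\operatorname{Im}\psi/k)$$
is a non-negative harmonic function on $\mathbb H$.

For $0<s_1<s_2$, map $\mathbb H$ to the unit disc by $s\mapsto(s-s_1)/(s+s_1)$. Harnack's inequality gives $F(s_2)\le(s_2/s_1)F(s_1)$, which is the asserted monotonicity. Finally $F(s)/s\to\mathbb EW/k$ as $s\downarrow0$, and (4.1) follows. ∎

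**Proof of Proposition 4.2.** For $k\le11$, the inequality $e^{\operatorname{arcsinh}y}\le1+2y$ allows $\gamma_k=1/2$. Let $k\ge12$, so that $\nu\ge10$ and $\nu^{-1/3}\le\eta\le1$.

We use the following properties of the Bessel functions (Watson, 1944). They satisfy $e^{it\sin\vartheta}=\sum_{l\in\mathbb Z}J_l(t)e^{il\vartheta}$ and $J_{-l}=(-1)^lJ_l$. For $l\ge1$, $J_l$ is positive on $(0,l]$, $|J_l(t)|\le(t/2)^l/l!$ for $t\ge0$, and
$$\int_0^\infty e^{-st}J_l(t)\,dt=\frac{e^{-l\operatorname{arcsinh}s}}{\sqrt{1+s^2}},\qquad s>0.$$

*Step 1: the transform of $h$.* Average the generating function over $\vartheta=\pi r/\nu$ with signs $(-1)^r$. Since $\nu$ is even, this gives
$$h(t)=2\sum_{j\ge0}J_{(2j+1)\nu}(t).$$
Hence $h>0$ on $(0,\nu]$. By its definition, $|h|\le1$. For $s>1/2$ we may integrate term by term, and summing the geometric series yields
$$\int_0^\infty e^{-st}h(t)\,dt=\frac1{A(s)}.\tag{C.1}$$
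By analytic continuation, (C.1) holds for all $s>0$.

*Step 2: positivity.* Let $H(t)=\int_0^te^{-\eta u}h(u)\,du$. It is non-negative for $t\le\nu$. For $t>\nu$, (C.1) and $|h|\le1$ give
$$H(t)\ge\frac1{A(\eta)}-\frac{e^{-\eta\nu}}\eta .$$
Since $\eta\le1$, we have $\operatorname{arcsinh}\eta\le\eta-\eta^3/6+3\eta^5/40\le\eta-\eta^3/12$. Therefore
$$A(\eta)\le e^{\nu\operatorname{arcsinh}\eta}\le e^{\nu\eta}\nu^{-1/3}\le\eta e^{\nu\eta},$$
and $H\ge0$ everywhere.

By (C.1), the function (4.2) has Laplace transform $1/q$, where
$$q(s)=\Big(1+\frac sb\Big)\frac{A(s+a)}{A(a)}.$$
As $q(0)=1$, (4.2) is a probability density, and $q\in\mathcal P_{\nu+2}$.

*Step 3: growth of $q$.* Let $\alpha=\operatorname{arcsinh}a$, and for $s\ge0$ define $\vartheta$ by $\sinh\vartheta=e^{-\alpha}s$. From $\cosh\vartheta\le1+\sinh\vartheta$ we get
$$\sinh(\vartheta+\alpha)\le e^\alpha\sinh\vartheta+\sinh\alpha=s+a .$$
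Since $A$ is increasing on $[0,\infty)$,
$$A(s+a)\ge\cosh(\vartheta+\alpha)\sinh\{\nu(\vartheta+\alpha)\}\ge A(a)\,e^{\nu\vartheta}\cosh\vartheta .$$
Because $b\le1/4$,
$$(1+s/b)\cosh\vartheta\ge(1+4\sinh\vartheta)\cosh\vartheta\ge1+2\sinh^2\vartheta+2\sinh\vartheta\cosh\vartheta=e^{2\vartheta}.$$
Hence $q(s)\ge e^{(\nu+2)\vartheta}$. If $k$ is odd, then $k=\nu+3$, and the added exponential variable contributes the factor $1+2s\ge e^\vartheta$. In both cases the variable before rescaling has a reciprocal Laplace transform that lies in $\mathcal P_k$ and is at least $e^{k\vartheta}$.

*Step 4: the mean.* Using $\coth x\le1+1/x$,
$$q'(0)=\frac1b+\frac a{1+a^2}+\frac{\nu\coth(\nu\alpha)}{\sqrt{1+a^2}}\le\nu+\frac4\eta+1+\frac1\alpha .$$
So the mean $\mu$ before rescaling is at most $k+O(1/\eta)$. Step 3 proves the stated inequality with
$$\gamma_k=ke^{-\alpha}/\mu\ \ge\ 1-O\{\eta+1/(k\eta)\}=1-O(\eta).$$
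Proposition 4.1 implies $\gamma_k\le1$. ∎

**Proof of Theorem 4.1.** Suppose a private family has noise level $\sigma^2<\infty$. Theorem 3.1 gives $W\in\mathcal W_k$ with $\mathbb EW\le\sigma^2$ and $\beta_W\ge f_{\varepsilon,\delta}$. By Lemma 2.1 and (4.1),
$$\delta\ge c_s\mathcal L_W(s)\ge c_s\exp\{-k\operatorname{arcsinh}(s\sigma^2/k)\}.$$
This rearranges to the lower bound in (4.3).

For $W=\bar\sigma^2U_k$, Proposition 4.2 gives $1/\mathcal L_W\in\mathcal P_k$ and $e^{\varepsilon/2}\mathcal L_W(\varepsilon^2/2)\le\delta$. Lemma 2.1 then gives the upper bound.

Let $L=\log(1/\delta)$. The derivative of $x\mapsto\log\sinh(x/k)$ is positive and at most $1/k+1/x$. For each fixed real $c$ it follows that
$$\frac{\sinh\{(L+c)/k\}}{\sinh(L/k)}\to1\qquad\text{as }k,L\to\infty.\tag{C.2}$$
Hence $\bar\sigma^2/V_k^*\to1$ and $\liminf V_m/V_k^*\ge\varepsilon^2/(2s)$. Let $s\downarrow\varepsilon^2/2$. ∎

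**Proof of Corollary 4.1.** By Lemma 2.1, for every $s>\varepsilon^2/2$ the least variance lies between
$$\frac ks\big\{(c_s/\delta)^{1/k}-1\big\}\qquad\text{and}\qquad\frac{2k}{\varepsilon^2}\big\{(e^{\varepsilon/2}/\delta)^{1/k}-1\big\}.$$
The derivative of $x\mapsto\log(e^{x/k}-1)$ is also positive and at most $1/k+1/x$. The argument for (C.2) shows that this variance is asymptotic to $2k\varepsilon^{-2}(\delta^{-1/k}-1)$, which equals $2V_k^*/(1+\delta^{1/k})$. ∎

**Proof of Proposition 4.3.** Let the location family have Fisher information $1/a$. Revealing $W$ cannot decrease the information. Given $W=w$, only the first released coordinate is informative. Stam's (1959) inequality states that reciprocal Fisher information is superadditive under convolution. The information is therefore at most
$$\mathbb E(W+a)^{-1}=\int_0^\infty e^{-au}\mathcal L_W(u)\,du .$$

Fix $s>\varepsilon^2/2$, take $k\ge2$ and $\delta<c_s$, and let $\sigma_*^2$ be the left side of (4.3). We have $\mathcal L_W(u)\le\delta/c_s$ for $u\ge s$. For $u\le s$, the monotonicity in Proposition 4.1 gives
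$$\mathcal L_W(u)\le\exp\{-k\operatorname{arcsinh}(\sigma_*^2u/k)\}.$$
Since $\int_0^\infty e^{-k\operatorname{arcsinh}x}\,dx=k/(k^2-1)$,
$$\mathbb E(W+a)^{-1}\le\frac{k^2}{(k^2-1)\sigma_*^2}+\frac\delta{c_sa}.$$
For $k\ge2$ we have $\sigma_*^2\le\delta^{-1/2}/s$, so the last term is $o(\sigma_*^{-2})$. Apply (C.2) and let $s\downarrow\varepsilon^2/2$. ∎

### D. Proof of Theorem 5.1

The generating function of $N$ is $\mathbb Ez^N=1/q\{(1-z)/\tau\}$. With $\omega(t)=(1+\tau|t|^2/2)^{-1}$, it follows that
$$\sum_{j=0}^ka_j\,\varphi_Z(t)\,\omega(t)^j=1 .$$
By uniqueness of Fourier transforms, the signed measure $\sum_ja_j\operatorname{Law}(Z+S_1+\cdots+S_j)$ is the point mass at zero. This proves (i).

The vector $Z$ has the law of $\sqrt{W_\tau}\,G$, where $W_\tau$ is a sum of $N$ independent exponential variables with mean $\tau$. Thus $\mathbb EW_\tau=\mathbb EW$ and
$$\mathcal L_{W_\tau}(s)=\mathcal L_W\Big(\frac s{1+\tau s}\Big).$$
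Both $q_0(s)=(1+\tau s)^k$ and $q_1(s)=(1+\tau s)^kq\{s/(1+\tau s)\}$ are polynomials of degree at most $k$. Evaluated at $|t|^2/2$, they are the reciprocal characteristic functions of $S=S_1+\cdots+S_k$ and of $Z+S$. Also $v(S)=k\tau$. This proves (ii).

For the choice of $W$ in (iii),
$$\mathcal L_{W_\tau}(\varepsilon^2/2)=\mathcal L_{\bar\sigma^2U_k}(\varepsilon^2/2)\le e^{-\varepsilon/2}\delta .$$
Lemma 2.1 gives privacy, and Theorem 4.1 gives the asymptotic noise level. ∎

### E. Proof of Theorem 6.1

Put $Y=Z+S$, with polynomial $P$ and covariance $\Sigma$. It is $(\varepsilon,\delta)$-ADP by post-processing. We first show that correctability forces mass near the origin:
$$\mathbb P(|Y|<R)\ge\{C_0(1+m\sigma\sqrt d/R)\}^{-m}\qquad\text{for all }R>0,\tag{E.1}$$
with $C_0$ absolute. We then show that privacy limits this mass.

*Step 1: growth of $P$.* Write $|y|_\Sigma=(y^\top\Sigma y)^{1/2}$ for real $y$, and $\|y+iy'\|=|y|_\Sigma+|y'|_\Sigma$. We use Bernstein's growth lemma (DeVore and Lorentz, 1993, Chapter 4) in the following form. A univariate complex polynomial of degree at most $j$, bounded by $B$ on $[-1,1]$, is bounded by $\rho^jB$ on the closed unit disc, where $\rho=1+\sqrt2$.

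Write $P(it)=\sum_{j\le m}F_j(t)$, with $F_j$ homogeneous of degree $j$. For real $t$ with $|t|_\Sigma\le2^{-1/2}$, apply (B.1), Bernstein's lemma and Cauchy's estimate to $z\mapsto P(izt)$. By homogeneity,
$$|F_j(t)|\le\sqrt2\,\rho^m(\sqrt2\,|t|_\Sigma)^j\qquad\text{for all real }t.$$
Applying the lemma to $z\mapsto F_j(y+zy')$ at $z=i$ gives $|F_j(\zeta)|\le\sqrt2\,\rho^m(\sqrt2\rho\|\zeta\|)^j$ for complex $\zeta$. Since $\sqrt2\rho<4$ and $\|i\zeta\|=\|\zeta\|$,
$$|P(\zeta)|\le\sqrt2\,\rho^m(1+4\|\zeta\|)^m,\qquad\zeta\in\mathbb C^d.\tag{E.2}$$

*Step 2: a test loss.* Let $r=m+1$ and $\ell(y)=(1-|y|^2/R^2)_+^r$. This is a $C^m$ function, and $P(\partial)\ell$ vanishes for $|y|\ge R$. For $|y|<R$,
$$\ell(y)=\frac{r!}{2\pi i}\oint_{|z|=r}z^{-r-1}e^{z(1-|y|^2/R^2)}\,dz .$$
Put $\zeta=-2zy/R^2+\sqrt{-2z}\,G/R$. The identity $e^{-z|y+u|^2/R^2}=e^{-z|y|^2/R^2}\,\mathbb Ee^{u^\top\zeta}$ gives
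$$P(\partial_y)e^{-z|y|^2/R^2}=e^{-z|y|^2/R^2}\,\mathbb EP(\zeta).$$

We have $|y|_\Sigma\le R\sigma\sqrt d$. Diagonalizing $\Sigma$ and using Minkowski's inequality gives $(\mathbb E|G|_\Sigma^m)^{1/m}\le\sigma\sqrt{md}$. Hence
$$(\mathbb E\|\zeta\|^m)^{1/m}\le\sqrt2\,(2r+\sqrt{2rm})\,\sigma\sqrt d/R\le7m\sigma\sqrt d/R .$$
By (E.2) and $r!\,r^{-r}e^r\le e\sqrt r$,
$$\sup_y|P(\partial)\ell(y)|\le e\sqrt{2r}\,\rho^m(1+28m\sigma\sqrt d/R)^m .$$
Since $1=\ell(0)=\mathbb E\{P(\partial)\ell\}(Y)$, (E.1) follows.

*Step 3: approximate privacy.* Let $I=[-1/2,1/2)$, let $K(y)$ count the coordinates of $y$ outside $I$, and put $\pi_l=\mathbb P\{K(Y)\le l\}$. Privacy for the shift $-e_j$ gives
$$\mathbb P\{Y_j\in I,\ K(Y)\le l\}\le e^\varepsilon\,\mathbb P\{Y_j\notin I,\ K(Y)\le l+1\}+\delta .$$
Summing over $j$ yields $(d-l)\pi_l\le e^\varepsilon(l+1)\pi_{l+1}+d\delta$.

Let $l_0=\lfloor de^{-\varepsilon}/8\rfloor$. For $l<2l_0$, the last inequality implies $\pi_l\le\pi_{l+1}/3+4\delta/3$. By iteration, $\pi_{l_0}\le3^{-l_0}+2\delta$. Take $R^2=de^{-\varepsilon}/32$. Since $K(y)\le4|y|^2$, the event $|Y|<R$ implies $K(Y)\le l_0$. Comparison with (E.1) proves (6.1).

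*Step 4: pure privacy.* If $\delta=0$, shifting one coordinate at a time gives
$$\mathbb P(|Y|<R)\le e^{d\varepsilon}\,\mathbb P(|Y-u|<R)\qquad\text{for all }u\in[0,1]^d.$$
There are at least $(2R)^{-d}$ disjoint open balls of radius $R$ centered in this cube. Hence $\mathbb P(|Y|<R)\le e^{d\varepsilon}(2R)^d$. By (E.1), the same probability is at least a positive multiple of $R^m$ as $R\downarrow0$. Thus $m\ge d$. ∎
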